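\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\are}{\mathrm{ARE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\mathop{\mathrm{osc}}}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Finite-Sample Precision Gain from Adjusting for Prognostic Variables at an Interim Analysis: A Sharp Formula for Every Sample Size, Error Level, and Number of Short-Term Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baseline variables and short-term outcomes can make an interim analysis of a randomized trial more precise. Qian, Rosenblum and Qiu (2019) expressed the largest possible gain through three variance ratios. Their formula is a limit, taken at a fixed distribution and among regular, asymptotically linear estimators. We ask three questions: what is the best precision that any valid procedure can reach at a given sample size? How far can the asymptotic formula be from it? What replaces that formula where it fails?
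For a binary or bounded outcome, we measure precision by the margin of a $1-\alpha$ lower confidence bound for the average treatment effect. We show that the smallest possible margin equals the value of an explicit convex program, up to an error of at most $C\log(2+z_\alpha)/n_y$. Here $n_y$ is the number of observed primary outcomes, $z_\alpha$ is the normal quantile, and $C$ is an absolute constant. This holds for every distribution, sample size, pipeline, and number of short-term outcomes, and for all error probabilities up to $1/2$. The order of the error cannot be improved. The earlier formula follows, with a uniform error bound, and we show that outside its range it can understate the gain by an arbitrarily large factor. We also construct a data-driven, exactly valid confidence bound whose margin is asymptotically the smallest possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

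When the primary outcome of a trial is measured long after enrollment, an interim analysis includes pipeline participants, for whom only baseline variables and possibly some short-term outcomes are available. In the stroke trial studied by Qian, Rosenblum and Qiu (2019), for example, disability is scored at 30, 90 and 180 days, and the last score is the primary outcome. For one short-term outcome $L$ and baseline variables $W$, their main theorem gives the asymptotic relative efficiency (ARE) of an efficient estimator of the average treatment effect, compared with the unadjusted estimator:
\begin{equation}\label{eq:qrq}
\are=\frac{1}{1+(p_y/2)\gamma-R^2_W-(1-p_y/p_l)R^2_{L\mid W}}.
\end{equation}
Here $p_l$ and $p_y$ are the proportions of participants with the short-term and primary outcomes observed, the $R^2$ terms are proportions of explained variance, and $\gamma$ measures treatment effect heterogeneity.

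The asymptotic theory has since been extended in several directions; see, e.g., Tsiatis and Davidian (2022) for time-dependent covariates, Van Lancker, Betz and Rosenblum (2022) for information adaptive designs, Kallus and Mao (2025) for surrogates with scarce outcome data, and Armstrong (2022) for adaptive randomization. These results are all first-order limits.

Less is known at a given sample size. Mou, Wainwright and Bartlett (2022) prove finite-sample counterparts of the semiparametric efficiency bound, with lower bounds that are sharp up to constant factors. Sandoval et al.\ (2026) obtain confidence intervals of the optimal order for treatment effects. For the mean of one bounded sample, Shekhar and Ramdas (2023) bound the best interval width in terms of relative entropy, with a gap of a factor of two and a logarithmic term. In the same one-sample problem there are exactly valid intervals that are asymptotically optimal (Romano and Wolf, 2000; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026). In hypothesis testing, Lungu and Kontoyiannis (2024) give finite-sample expansions for two simple hypotheses, and Vera-Sig\"uenza and Esposito (2026) give finite-sample bounds and exact error exponents for composite ones.

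We determine the best possible precision at an interim analysis up to an additive error of order $1/n_y$, where $n_y$ is the number of observed primary outcomes. This is the order of the influence of a single outcome on the unadjusted estimator. The error bound does not depend on the distribution, the pipeline, the number of short-term outcomes, or the power. It grows only like $\log\log(1/\alpha)$ as the significance level $\alpha$ decreases, and this growth is necessary. We know of no earlier result of this accuracy in a nonparametric model, even without covariates.

The result has three consequences for \eqref{eq:qrq}. First, that formula describes the best of all valid procedures, and no regularity or asymptotic linearity is needed. Second, it holds with an error bound that is uniform over distributions, so it also covers rare outcomes and very long pipelines. Third, when error probabilities are very small, the three variance ratios no longer determine the gain, and our formula remains accurate.

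Section~\ref{sec:notation} gives the setting. Section~\ref{sec:main} presents the formula and compares it with \eqref{eq:qrq}. Section~\ref{sec:adaptive} describes a data-driven procedure, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

\section{Notation and Assumptions}\label{sec:notation}

Each participant has baseline variables $W$, a study arm $A\in\{0,1\}$, short-term outcomes $L^{(1)},\dots,L^{(J-1)}$, and a primary outcome $Y$, measured in this order. The integer $J\ge1$ is arbitrary, and \eqref{eq:qrq} concerns $J=2$. The variables $W$ and $L^{(j)}$ take values in any standard Borel spaces. The sample space of $Y$ is either $\{0,1\}$ or $[0,1]$. Define the histories
\[
X_0=(W,A),\qquad X_j=(X_{j-1},L^{(j)})\quad(0<j<J),\qquad X_J=(X_{J-1},Y).
\]
The $n$ enrolled participants are independent draws from a distribution $P$ of $X_J$.

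\begin{assumption}[Randomization]\label{as:rand}
Given $W$, each arm has probability $1/2$.
\end{assumption}

\begin{assumption}[Administrative Censoring]\label{as:cens}
There are fixed numbers $n=N_0\ge N_1\ge\dots\ge N_J=n_y\ge1$ such that, at the analysis, $X_j$ is observed for the first $N_j$ participants.
\end{assumption}

\noindent Under the independent, monotone censoring of Qian, Rosenblum and Qiu (2019), Assumption~\ref{as:cens} holds after conditioning on the censoring indicators and relabeling participants. Let $n_j=N_j-N_{j+1}$, with $N_{J+1}=0$, be the number of participants whose observed record is exactly $X_j$. Put $p_y=n_y/n$.

The model $\cM$ consists of all distributions of $X_J$ that satisfy Assumption~\ref{as:rand}. For $Q\in\cM$, let $Q_j$ be the distribution of $X_j$, and let $\bar Q=\prod_jQ_j^{n_j}$ be the distribution of the whole observed data set. The average treatment effect is
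\[
\Delta(Q)=E_Q(Y\mid A=1)-E_Q(Y\mid A=0)=2E_Q\{(2A-1)Y\}.
\]

Fix error probabilities $\alpha,\beta\in(0,1/2]$. With $\Phi$ the standard normal distribution function, put $z_\alpha=\Phi^{-1}(1-\alpha)$, $z_\beta=\Phi^{-1}(1-\beta)$ and $z=z_\alpha+z_\beta$. A statistic $B$, possibly randomized, is a \textit{valid bound} if $\bar Q\{B>\Delta(Q)\}\le\alpha$ for every $Q\in\cM$. Its \textit{margin} at $P$, and the smallest possible margin, are
\[
m(B,P)=\inf\big\{x:\bar P\{B<\Delta(P)-x\}<\beta\big\},\qquad m^*(P)=\inf_{B\text{ valid}}m(B,P).
\]
The margin is the quantile of excess length used by Armstrong and Koles\'ar (2018). Let $m^*_{\rm un}(P)$ be the same infimum over \textit{unadjusted} bounds, which use only the $n_y$ observed pairs $(A,Y)$.

The margin answers the usual planning question. A level $\alpha$ test of $\Delta\le0$ with power above $1-\beta$ at $P$ exists if $\Delta(P)>m^*(P)$, and does not exist if $\Delta(P)<m^*(P)$. For the first claim, reject when $B>0$. For the second, note that such a test gives a valid bound, equal to $0$ on rejection and $-1$ otherwise, whose margin is at most $\Delta(P)$.

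A Wald bound has margin approximately $z$ times the standard error. Therefore $(m^*_{\rm un}/m^*)^2$ is the finite-sample counterpart of the ARE.

\section{Best Possible Precision Gain in Finite Samples}\label{sec:main}

\subsection{Formula for the Smallest Margin}

Let $\KL$ denote relative entropy. Consider pairs $(Q,G)$, where $Q\in\cM$ and $G$ is any distribution of the observed data set. Call the pair \textit{feasible} if
\[
\KL(G\,\|\,\bar Q)\le z_\alpha^2/2\qquad\text{and}\qquad\KL(G\,\|\,\bar P)\le z_\beta^2/2.
\]
Informally, data that look like $G$ are too likely under $P$ to be ignored, and too likely under $Q$ for $Q$ to be rejected. Define
\begin{equation}\label{eq:psi}
\Psi(P)=\sup\{\Delta(P)-\Delta(Q):(Q,G)\text{ is feasible}\}.
\end{equation}
Replacing $G$ by the product of its marginals, averaged within each missingness pattern, increases neither divergence. So \eqref{eq:psi} is a convex program in $Q$ and $J+1$ distributions $G_j$, with constraints on $\sum_jn_j\KL(G_j\|Q_j)$ and $\sum_jn_j\KL(G_j\|P_j)$.

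\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:rand} and~\ref{as:cens} hold. There is an absolute constant $C$ such that, for all $J$, all $N_0,\dots,N_J$, all $P\in\cM$, and all $\alpha,\beta\in(0,1/2]$,
\begin{equation}\label{eq:main}
|m^*(P)-\Psi(P)|\le\epsilon,\qquad\text{where }\epsilon=\frac{C\log(2+z_\alpha)}{n_y}.
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] (Attainment.) Some valid bound has margin at most $\Psi(P)+\epsilon$ and is a sum of $n$ terms, each depending on one participant's record.
\item[(ii)] (Lower bound.) There is one $Q\in\cM$ such that every statistic $B$ with $\bar Q\{B>\Delta(Q)\}\le\alpha$ has margin at least $\Psi(P)-\epsilon$.
\item[(iii)] (Sharpness.) Let $Y=A$ under $P$, with all other variables constant, and let $n_y=n$. For every $\alpha\le1/2$ and $\beta\le1/4$,
\[
\liminf_{n\to\infty}\,n\{m^*(P)-\Psi(P)\}\ge\tfrac12\log(2+z_\alpha).
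\]
\end{enumerate}
\end{theorem}

\noindent The unadjusted problem is the special case in which $J=1$, $W$ is constant, and $n=n_y$. The theorem therefore determines both $m^*$ and $m^*_{\rm un}$, and with them the precision gain.

The formula and its proof draw on several earlier ideas. With $\log(1/\alpha)$ and $\log(1/\beta)$ as radii, \eqref{eq:psi} would be the trade-off between error exponents of Hoeffding (1965). The radii $z_\alpha^2/2$ and $z_\beta^2/2$ come from the normal approximation to the signed likelihood root, which Zubkov and Serov (2013) made into an inequality for the binomial distribution. Additive statistics built from a least favorable distribution appear in Juditsky and Nemirovski (2009). The new step is Lemma~\ref{lem:range}. It shows that randomization and monotone follow-up limit each participant's influence on the optimal statistic, uniformly in $P$, $J$ and the pipeline. A logarithmic barrier then lets one least favorable distribution serve for both (i) and (ii).

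\subsection{Comparison with the Asymptotic Formula}\label{sec:compare}

In this subsection, expectations are under $P$. Let $\mu_j=E(Y\mid X_j)$, so that $\mu_0=\mu_0(W,A)$ and $\mu_J=Y$. Put $\sigma^2=\sum_a\var(Y\mid A=a)$, and define
\[
v=\frac{\var\{\mu_0(W,1)-\mu_0(W,0)\}}{n}+\sum_{j=1}^J\frac{4E(\mu_j-\mu_{j-1})^2}{N_j},\qquad v_{\rm un}=\frac{2\sigma^2}{n_y}.
\]
The quantity $nv$ is the classical efficiency bound for monotone missing data (Robins, Rotnitzky and Zhao, 1995). For $J=2$ it is the bound in Lemma~1 of Qian, Rosenblum and Qiu (2019). It gives the leading term of $\Psi$.

\begin{lemma}\label{lem:expand}
Under Assumptions~\ref{as:rand} and~\ref{as:cens}, $\ |\Psi(P)-z\sqrt v|\le4z^2/n_y$.
\end{lemma}

For $\sigma>0$, define
\[
\gamma=\frac{\var\{\mu_0(W,1)-\mu_0(W,0)\}}{\sigma^2},\quad
R_W^2=\frac{\sum_a\var\{\mu_0(W,a)\}}{\sigma^2},\quad
R_j^2=\frac{2E(\mu_j-\mu_{j-1})^2}{\sigma^2}.
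\]
These are the quantities in \eqref{eq:qrq}, with $R_1^2=R^2_{L\mid W}$ when $J=2$. The increments $\mu_j-\mu_{j-1}$ are orthogonal, so $R_W^2+\sum_{j=1}^JR_j^2=1$. It follows that
\begin{equation}\label{eq:ratio}
\frac{v}{v_{\rm un}}=1+\frac{p_y}{2}\gamma-R_W^2-\sum_{j=1}^{J-1}\Big(1-\frac{n_y}{N_j}\Big)R_j^2 .
\end{equation}
For $J=2$ this is the reciprocal of \eqref{eq:qrq}.

\begin{corollary}\label{cor:are}
Suppose Assumptions~\ref{as:rand} and~\ref{as:cens} hold and $z,\sigma>0$. There is an absolute constant $C'$ such that
\[
\left|\frac{m^*(P)}{m^*_{\rm un}(P)}-\Big\{1+\frac{p_y}{2}\gamma-R_W^2-\sum_{j=1}^{J-1}\Big(1-\frac{n_y}{N_j}\Big)R_j^2\Big\}^{1/2}\right|\le C'\,\frac{z+1/z}{\sigma\sqrt{n_y}}
\]
whenever the right side is at most $1$.
\end{corollary}

For fixed $P$, $\alpha$ and $\beta$, the corollary shows that $(m^*_{\rm un}/m^*)^2$ converges to \eqref{eq:qrq}. It also allows $P$ and $J$ to change with $n$, and $p_y$ to tend to zero. At fixed error probabilities, the only requirement is $n_y\sigma^2\to\infty$. For a rare binary outcome, this says that the expected number of observed events grows.

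The uniformity also reaches unbounded outcomes with finite, positive variance. For such an outcome there are truncation levels $b_n\to\infty$ with $b_n=o(\sqrt n)$ and $nP(|Y|>b_n)\to0$. With probability tending to one, truncation leaves the data unchanged, and the variance ratios converge to their untruncated values. After rescaling to $[0,1]$, the error in Corollary~\ref{cor:are} is $O(b_n/\sqrt{n_y})$, which tends to zero when $p_y$ has a positive limit.

\subsection{Impact of Variables that Explain None of the Variance}

When $\alpha=1/2$, a valid bound is a point estimator that overestimates $\Delta$ with probability at most $1/2$, and its margin is a quantile of its error. In this case $\Psi$ can be computed by a backward recursion. For $\lambda>0$, set
\begin{align*}
g_J&=-2\lambda(2A-1)Y,\qquad g_{j-1}=N_j\log E_P\big(e^{g_j/N_j}\mid X_{j-1}\big)\quad(j=J,\dots,1),\\
\Lambda(\lambda)&=n\log E_P\exp\Big\{\frac{g_0(W,0)+g_0(W,1)}{2n}\Big\}.
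\end{align*}
This is sequential regression with each conditional mean replaced by an exponential mean.

\begin{lemma}\label{lem:closed}
If $\alpha=1/2$ and $\beta<1/2$, then
$\displaystyle\Psi(P)=\Delta(P)+\inf_{\lambda>0}\frac{\Lambda(\lambda)+z_\beta^2/2}{\lambda}$.
\end{lemma}

The recursion uses entire conditional distributions, so a variable can help without predicting the mean. The following extreme case illustrates this. Let $J=1$ and $W\sim\text{Bernoulli}(q)$. In both arms, let $Y=1/2$ if $W=0$, and $Y\sim\text{Bernoulli}(1/2)$ if $W=1$. Then $R_W^2=\gamma=0$, so the ARE is $1$ for every $p_y$. Take $\alpha=1/2$ and $z_\beta^2/2=n_y\log(2/q)$. With $x=\lambda/n_y$, Lemma~\ref{lem:closed} gives
\[
\Psi(P)=\inf_{x>0}\frac{p_y^{-1}\log\{1-q+q(\cosh x)^{p_y}\}+\log(2/q)}{x}.
\]
The unadjusted problem gives the same expression with $p_y$ replaced by $1$. Its value is $1$, because the numerator is then at least $x$ and the ratio tends to $1$ as $x\to\infty$. As $p_y\to0$, the first term of the numerator tends to $q\log\cosh x\le qx$, so $\limsup\Psi(P)\le q$. By Theorem~\ref{thm:main}, $(m^*_{\rm un}/m^*)^2\ge1/(2q^2)$ for small $p_y$ and large $n_y$. Since $q$ is arbitrary, the true gain can exceed the ARE by any factor.

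\section{Confidence Bound that Adapts to the Data Generating Distribution}\label{sec:adaptive}

The bound in Theorem~\ref{thm:main}(i) is valid throughout $\cM$, but it is tuned to $P$, as a most powerful test is tuned to its alternative. The next result shows that, to first order, the tuning can be done from the data, with no smoothness assumptions and no correct working model.

\begin{theorem}\label{thm:adapt}
Suppose Assumptions~\ref{as:rand} and~\ref{as:cens} hold. There is a bound $\widehat B$, valid at every sample size and not depending on $P$, with the following property. Fix $J$ and any $P\in\cM$ with $v>0$. Let $n\to\infty$ with $p_y$ bounded away from $0$, and let $\alpha,\beta$ vary with $n$ so that $1/z$ and $z^2/n$ are bounded. Then $m(\widehat B,P)/m^*(P)\to1$.
\end{theorem}

\noindent The theorem covers fixed error probabilities, exponentially small ones, and all rates in between.

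The bound $\widehat B$ is the larger of two bounds. The first chooses regression functions on a small pilot sample and puts the resulting augmented scores into a product of the betting form of Waudby-Smith and Ramdas (2024). The second inverts the likelihood ratio test of Hoeffding (1965) on rounded data. For a one-sample mean, Martinez-Taboada and Ramdas (2026) also combine two procedures to obtain both Gaussian and large-deviation efficiency.

\section{Discussion}\label{sec:discussion}

The proof gives $C=3000$, and we did not try to reduce this value. Theorem~\ref{thm:main} settles the order of the error, but this constant gives no useful numerical guarantee for a trial with a few hundred participants. The best constant is an open problem.

The quantity $m^*(P)$ is the limit on all valid procedures at $P$. It does not include the cost of learning the outcome regressions. Theorem~\ref{thm:adapt} shows that this cost is asymptotically negligible at each $P$, and makes no claim of uniformity in $P$; see Mou, Wainwright and Bartlett (2022) for lower bounds on such costs.

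Some restriction such as a bounded outcome is necessary for exact validity (Bahadur and Savage, 1956). Like \eqref{eq:qrq}, our results concern one analysis time. Dividing $\alpha$ among the analyses of a group sequential design gives simultaneously valid bounds, but we have not determined the best joint stopping boundaries in finite samples.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textit{Econometrica} 86, 655--683.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \textit{Ann. Math. Statist.} 31, 1015--1027.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Ann. Math. Statist.} 27, 1115--1122.

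Boyd, S. and Vandenberghe, L. (2004). \textit{Convex Optimization}. Cambridge University Press.

Dupuis, P. and Ellis, R. S. (1997). \textit{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

Fan, X., Grama, I. and Liu, Q. (2012). Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \textit{Ann. Probab.} 38, 1672--1689.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \textit{Ann. Math. Statist.} 36, 369--401.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \textit{Ann. Statist.} 37, 2278--2300.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. \textit{J. R. Stat. Soc. B} 87; arXiv:2003.12408.

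Lungu, V. and Kontoyiannis, I. (2024). Finite-sample expansions for the optimal error probability in asymmetric binary hypothesis testing. arXiv:2404.09605.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Qian, T., Rosenblum, M. and Qiu, H. (2019). Improving precision through adjustment for prognostic variables in group sequential trial designs: impact of baseline variables, short-term outcomes, and treatment effect heterogeneity. arXiv:1910.05800.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \textit{J. Amer. Statist. Assoc.} 90, 106--121.

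Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \textit{Ann. Statist.} 28, 756--778.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Shekhar, S. and Ramdas, A. (2023). On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \textit{Dokl. Math.} 82, 862--864.

Tsiatis, A. A. and Davidian, M. (2022). Group sequential methods for interim monitoring of randomized clinical trials with time-lagged outcome. \textit{Stat. Med.} 41, 5517--5536.

Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

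Vera-Sig\"uenza, E. and Esposito, A. R. (2026). Finite sample bounds for composite hypothesis testing. arXiv:2608.28068.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \textit{J. R. Stat. Soc. B} 86, 1--27.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \textit{Theory Probab. Appl.} 57, 539--544.

\endgroup

\newpage
\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

Section~\ref{app:proofs} proves the results of the main paper. Two auxiliary lemmas stated there are proved in Section~\ref{app:aux}.

Throughout, $r=z_\alpha^2/2$, $s=z_\beta^2/2$, and $\osc f=\max f-\min f$. We use standard properties of relative entropy (see Dupuis and Ellis, 1997). It is jointly convex, is jointly lower semicontinuous under weak convergence, obeys the chain rule, and does not increase under measurable maps. For bounded $f$ and probability measures $G,H$,
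\begin{equation}\label{eq:dv}
E_Gf\le\KL(G\|H)+\log E_He^f,\tag{DV}
\end{equation}
with equality when $dG/dH\propto e^f$. We also use $\int(\sqrt{dG}-\sqrt{dH})^2\le\KL(G\|H)$.

\section{Proofs}\label{app:proofs}

\subsection{Least Favorable Distribution on a Finite Sample Space}\label{app:finite}

We need two tail estimates. Their proofs follow the classical method of tilting and then applying a Berry--Esseen bound (Bahadur and Ranga Rao, 1960; Fan, Grama and Liu, 2012). Any absolute constants would serve our purpose.

\begin{lemma}\label{lem:tail}
Let $S$ be a finite sum of independent random variables, each confined to an interval of length $\delta>0$, and let $b\ge0$.
\begin{enumerate}
\item[(i)] If $Ee^{\lambda(S-x)}\le e^{-b^2/2}$ for some $\lambda>0$, then $\Pr(S>x+7\delta)\le1-\Phi(b)$.
\item[(ii)] If $Ee^{-S}\le1$ and $ES+24\delta<b^2/2$, then $E(e^{-S}\phi)>1-\Phi(b)$ for every random variable $\phi\in[0,1]$ with $E\phi\ge1/2$.
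\end{enumerate}
\end{lemma}

The next lemma is the main step in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:finite}
Suppose every variable has a finite sample space, that of $Y$ being a subset of $[0,1]$. Suppose $P\in\cM$ gives positive probability to every point, and $\alpha,\beta<1/2$. Put $\kappa=936\log(2+z_\alpha)/n_y$. Then there is a feasible pair $(Q,G)$ such that:
\begin{enumerate}
\item[(a)] every feasible pair $(Q',G')$ has $\Delta(Q')\ge\Delta(Q)-2\kappa$;
\item[(b)] some valid bound $B$, additive over participants, has $\bar P\{B<\Delta(Q)-3\kappa\}\le\beta$;
\item[(c)] no test $\phi$ satisfies both $E_{\bar Q}\phi\le\alpha$ and $E_{\bar P}\phi\ge1-\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: A barrier problem.} In this proof $j$ ranges over the indices with $n_j>0$, which include $J$. Put $\eta=(2+z_\alpha)^{-2}\le1/4$. For $g,q\ge0$ define
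\[
d(g,q)=\sup_{y\ge\eta}\{g\log y-q(y-1)\}.
\]
This function is nonnegative, convex and lower semicontinuous. It vanishes if $g=q$ and is infinite if $g>q=0$. For $g,q>0$ the supremum is attained at $y=\max(g/q,\eta)$, and $d$ is continuously differentiable there, with partial derivatives $\log y$ and $1-y$.

For $Q\in\cM$ and distributions $G_j$ of $X_j$, let
\[
r'=\sum_jn_j\sum_xd\{G_j(x),Q_j(x)\},\qquad s'=\sum_jn_j\KL(G_j\|P_j).
\]
We minimize the logarithmic barrier objective (see Boyd and Vandenberghe, 2004, Chapter 11)
\[
\Delta(Q)-\kappa\log(r-r')-\kappa\log(s-s'),
\]
which is taken to be infinite unless $r'<r$ and $s'<s$. The objective is lower semicontinuous on a compact set, and is finite at $Q=P$, $G_j=P_j$. So it has a minimizer. From now on $Q,G_j,r',s'$ refer to this minimizer, and $G=\prod_jG_j^{n_j}$.

Every $G_j(x)$ is positive. Otherwise, move a small fraction $\varepsilon$ of the way toward $Q=P$, $G_j=P_j$. This changes $\Delta(Q)$ by $O(\varepsilon)$, does not increase $r'$, and decreases $s'$ by a positive multiple of $\varepsilon\log(1/\varepsilon)$, which contradicts minimality. Since $r'$ is finite, $Q=Q_J$ is then positive as well.

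\textit{Step 2: First-order conditions.} Define
\[
e_j=\max(G_j/Q_j,\eta),\qquad t=\frac{r-r'}{\kappa},\qquad\rho=\frac{s-s'}{r-r'},\qquad\zeta=\sum_jn_jE_Q(e_j-1).
\]
Differentiating in $G_j$ shows that, for some constants $\nu_j>0$,
\begin{equation}\label{eq:focG}
G_j=P_j\,e_j^{-\rho}/\nu_j.
\end{equation}
The model $\cM$ is the set of nonnegative points of an affine space, and $Q$ is positive. So the derivative in the direction $Q'-Q$ vanishes for every $Q'\in\cM$. That is,
\begin{equation}\label{eq:focQ}
\sum_jn_jE_{Q'}(e_j-1)=\zeta+t\{\Delta(Q')-\Delta(Q)\}\qquad\text{for all }Q'\in\cM.
\end{equation}
Put $\delta=\kappa t/26$, so that $r'=r-26\delta$ and $s'=s-26\rho\delta$. The following lemma is proved in Section~\ref{app:range}.

\begin{lemma}\label{lem:range}
We have $\zeta\le\delta$, and $\osc\log e_j\le\delta$ for every $j$ with $n_j>0$.
\end{lemma}

Let $S$ be the sum over participants of $\log e_j(X_j)$, where $X_j$ is the participant's observed record. By the definition of $r'$,
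\begin{equation}\label{eq:meanS}
E_GS=r'+\zeta=r+\zeta-26\delta\le r-25\delta.
\end{equation}
The definition of $e_j$ and \eqref{eq:focG} give
\begin{equation}\label{eq:dens}
\frac{dG}{d\bar Q}\le e^S,\qquad\frac{dG}{d\bar P}=\exp\{s'-\rho(S-E_GS)\}.
\end{equation}
Thus $\KL(G\|\bar Q)\le E_GS\le r$ and $\KL(G\|\bar P)=s'\le s$, so $(Q,G)$ is feasible. From \eqref{eq:focQ} with $1+x\le e^x$, and from \eqref{eq:dens}, we obtain
\begin{align}
\log E_{\bar Q'}e^S&\le\zeta+t\{\Delta(Q')-\Delta(Q)\}\qquad\text{for all }Q'\in\cM,\label{eq:mgfQ}\\
\log E_{\bar P}e^{-\rho(S-E_GS)}&=-s+26\rho\delta.\label{eq:mgfP}
\end{align}

\textit{Step 3: Proof of (a).} Let $(Q',G')$ be feasible. Applying \eqref{eq:dv} with \eqref{eq:mgfP} and with \eqref{eq:mgfQ} gives
\[
E_GS-26\delta\le E_{G'}S\le r+\zeta+t\{\Delta(Q')-\Delta(Q)\}.
\]
By \eqref{eq:meanS}, $\Delta(Q')-\Delta(Q)\ge-52\delta/t=-2\kappa$.

\textit{Step 4: Proof of (b).} Set
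\[
B=\Delta(Q)+(S-r-\zeta-7\delta)/t.
\]
For $Q'\in\cM$, the event $B>\Delta(Q')$ is the event $S>x+7\delta$ with $x=r+\zeta+t\{\Delta(Q')-\Delta(Q)\}$. By \eqref{eq:mgfQ} and Lemma~\ref{lem:tail}(i) with $\lambda=1$, its probability under $\bar Q'$ is at most $\alpha$. So $B$ is valid.

Next apply Lemma~\ref{lem:tail}(i) to $-S$ under $\bar P$, with $\lambda=\rho$ and $x=26\delta-E_GS$. By \eqref{eq:mgfP}, we have $S\ge E_GS-33\delta$ with probability at least $1-\beta$. On this event, $B\ge\Delta(Q)-66\delta/t\ge\Delta(Q)-3\kappa$.

\textit{Step 5: Proof of (c).} Suppose first that $E_G\phi\ge1/2$. By \eqref{eq:meanS} and \eqref{eq:dens}, Lemma~\ref{lem:tail}(ii) applies to $S$ under $G$. It gives $E_{\bar Q}\phi\ge E_G(e^{-S}\phi)>\alpha$.

Otherwise $E_G(1-\phi)\ge1/2$. Under $G$, the variable $\log(dG/d\bar P)$ has mean $s-26\rho\delta$ and is a sum of independent terms, each confined to an interval of length $\rho\delta$. Lemma~\ref{lem:tail}(ii) now gives $E_{\bar P}(1-\phi)>\beta$.
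\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (i) and (ii)]
Every standard Borel space is Borel isomorphic to a compact metric space, so we may assume that all sample spaces are compact metric. Then $\cM$ is weakly compact, and $\Delta(Q)$ and $\bar Q$ are weakly continuous in $Q$.

Let $[\cdot]_k$ measurably round each variable other than $A$ to a finite subset of its sample space, moving it by at most $1/k$. We use the same symbol for the induced map on distributions. Rounding preserves Assumption~\ref{as:rand} and changes $\Delta$ by at most $2/k$.

Take $\alpha_k<\alpha$ and $\beta_k<\beta$ converging to $\alpha$ and $\beta$. Let $P^k$ be the mixture of $[P]_k$ with the uniform distribution on the rounded sample space, the latter having weight $\varepsilon_k>0$. Then $\bar P^k\ge(1-\varepsilon_k)^n[\bar P]_k$. Choose $\varepsilon_k\to0$ so small that
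\begin{equation}\label{eq:epsk}
(1-\varepsilon_k)^{-n}\beta_k<\beta\qquad\text{and}\qquad s-n\log(1-\varepsilon_k)\le z_{\beta_k}^2/2.
\end{equation}
Lemma~\ref{lem:finite}, applied to $(P^k,\alpha_k,\beta_k)$, gives $Q^k$, $G^k$, $B_k$ and constants $\kappa_k\to\kappa=936\log(2+z_\alpha)/n_y$. Along a subsequence, $(Q^k,G^k)$ converges weakly to some $(Q,G)$. Since $P^k\to P$ weakly, lower semicontinuity shows that $(Q,G)$ is feasible for $(P,\alpha,\beta)$. Put $D=\Delta(P)-\Delta(Q)$.

If $(Q',G')$ is feasible for $(P,\alpha,\beta)$, then by \eqref{eq:epsk} its rounding is feasible for $(P^k,\alpha_k,\beta_k)$. Part (a) gives $\Delta(Q')\ge\Delta(Q^k)-2\kappa_k-2/k$. Letting $k\to\infty$, we conclude that
\begin{equation}\label{eq:sandwich}
D\le\Psi(P)\le D+2\kappa.
\end{equation}

Apply $B_k$ to the rounded data and subtract $2/k$. The result is a valid, additive bound. By part (b) and \eqref{eq:epsk}, its margin at $P$ is at most $\Delta(P)-\Delta(Q^k)+3\kappa_k+2/k$, which tends to $D+3\kappa$. With \eqref{eq:sandwich}, this proves (i) for $C=3000$.

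For (ii), suppose that $\bar Q\{B>\Delta(Q)\}\le\alpha$ and $m(B,P)<D$. Let $\phi$ be the conditional probability of $B>\Delta(Q)$ given the data. Then $E_{\bar Q}\phi\le\alpha$ and $E_{\bar P}\phi>1-\beta$. Multiplying $\phi$ by a constant slightly below $1$ makes both inequalities strict. By approximation in $L^1(\bar P+\bar Q)$, they remain strict for some continuous test. For large $k$, that test contradicts part (c) for $(P^k,Q^k,\alpha_k,\beta_k)$. Hence $m(B,P)\ge D\ge\Psi(P)-2\kappa$. This proves (ii), and \eqref{eq:main} follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
Here $\Delta(P)=1$. Let $\theta=\{\alpha/(1-\beta)\}^{1/n}<1$, and obtain $Q$ from $P$ by independently replacing $Y$ with $1-Y$ with probability $1-\theta$. Then $\Delta(Q)=2\theta-1$ and $\bar Q\ge\theta^n\bar P$. Every valid $B$ therefore has $\bar P(B>2\theta-1)\le1-\beta$. This gives $m^*(P)\ge2(1-\theta)$.

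If $(Q',G)$ is feasible, then $G$ is concentrated on the event that $Y=A$ for all participants. Hence $r\ge\KL(G\|\bar Q')\ge-n\log Q'(Y=A)$. It follows that
\[
1-\Delta(Q')=2E_{Q'}|Y-A|\le2(1-e^{-r/n})\le2r/n.
\]
So $\Psi(P)\le2r/n$, and
\[
\liminf_nn\{m^*(P)-\Psi(P)\}\ge2\log\frac{1-\beta}{\alpha e^r}\ge2\log\big\{\tfrac32\max(1,z_\alpha)\big\}\ge\tfrac12\log(2+z_\alpha).
\]
The middle step uses $\alpha e^r\le\min(1/2,\,0.4/z_\alpha)$; see \eqref{eq:mills}.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:expand} and Corollary~\ref{cor:are}}\label{app:expand}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Choose versions of the $\mu_j$ with values in $[0,1]$ everywhere. If participant $i$ has record $X_j$, define the augmented score
\begin{equation}\label{eq:score}
T_i=\frac{\mu_0(W,1)-\mu_0(W,0)-\Delta(P)}{n}+2(2A-1)\sum_{l=1}^j\frac{\mu_l-\mu_{l-1}}{N_l},
\end{equation}
and let $T=\sum_iT_i$. Since $1/N_l$ is nondecreasing, summation by parts bounds the sum over $l$ by $1/N_j$ in absolute value. Thus $|T_i|\le c$, where $c=4/n_y$. Also $E_PT_i=0$ and $\sum_iE_PT_i^2=v$. The $l$th increment occurs for exactly $N_l$ participants, so the increments telescope in expectation. By Assumption~\ref{as:rand},
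\begin{equation}\label{eq:unbiased}
E_{\bar Q}T=\Delta(Q)-\Delta(P)\qquad\text{for all }Q\in\cM.
\end{equation}

\textit{Upper bound.} We use the elementary identity
\begin{equation}\label{eq:opt}
\inf_{0<\lambda<1/c}\Big\{\frac x\lambda+\frac{\lambda V}{2(1-\lambda c)}\Big\}=\sqrt{2xV}+cx\qquad(x,V\ge0).
\end{equation}
Let $(Q,G)$ be feasible and $0<\lambda<1/c$. Bernstein's bound is $\log E_{\bar P}e^{-\lambda T}\le\lambda^2v/\{2(1-\lambda c)\}$. With \eqref{eq:dv} and \eqref{eq:opt}, it gives $-E_GT\le z_\beta\sqrt v+cs$.

A second use of \eqref{eq:dv} gives $E_G\sum_i\log(1+\lambda T_i)\le r+\lambda E_{\bar Q}T$. The logarithmic series shows that
\begin{equation}\label{eq:log}
\log(1+\lambda T_i)\ge\lambda T_i-\frac{\lambda^2T_i^2}{2(1-\lambda c)}.
\end{equation}
By \eqref{eq:opt}, $E_GT-E_{\bar Q}T\le z_\alpha\sqrt{v_G}+cr$, where $v_G=\sum_iE_GT_i^2$.

Let $G^{(i)}$ and $P^{(i)}$ be the marginals of $G$ and $\bar P$ for participant $i$. Since $\bar P$ is a product measure,
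\[
\sum_i\int\big(\sqrt{dG^{(i)}}-\sqrt{dP^{(i)}}\big)^2\le\sum_i\KL(G^{(i)}\|P^{(i)})\le s.
\]
Minkowski's inequality then gives $\sqrt{v_G}\le\sqrt v+c\sqrt s$. Combining these bounds with \eqref{eq:unbiased},
\[
\Delta(P)-\Delta(Q)\le z\sqrt v+c(r+s+z_\alpha\sqrt s)\le z\sqrt v+cz^2.
\]

\textit{Lower bound.} Since $\Psi(P)\ge0$, we may assume $z,v>0$. For $0\le\lambda<1/c$, let $Q^\lambda$ have density $1-\lambda T_1$ with respect to $P$, noting that participant $1$ has a complete record. By the martingale property of the $\mu_j$, the record of participant $i$ has density $1-\lambda T_i$ under $Q^\lambda$, and the density of $X_0$ depends only on $W$. So $Q^\lambda\in\cM$, and \eqref{eq:unbiased} gives $\Delta(P)-\Delta(Q^\lambda)=\lambda v$.

The inequality $x\log(x/y)-x+y\le(x-y)^2/\{2\min(x,y)\}$ implies
\[
\KL(\bar Q^{\lambda_1}\|\bar Q^{\lambda_2})\le\frac{(\lambda_1-\lambda_2)^2v}{2(1-\lambda c)}\qquad\text{for }\lambda_1,\lambda_2\in[0,\lambda].
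\]
Take $\lambda=z/(\sqrt v+cz)$, for which $\lambda^2v/(1-\lambda c)\le z^2$. Then $(Q^\lambda,\bar Q^{\lambda z_\beta/z})$ is feasible, and
\begin{equation}\label{eq:lowerpsi}
\Psi(P)\ge\frac{zv}{\sqrt v+cz}\ge z\sqrt v-cz^2.
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:are}]
We have $\log(2+z_\alpha)\le1+z^2$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:expand}, both $|m^*-z\sqrt v|$ and $|m^*_{\rm un}-z\sqrt{v_{\rm un}}|$ are at most $(C+4)(1+z^2)/n_y$. Dividing by $z\sqrt{v_{\rm un}}$ gives
\[
\frac{m^*}{m^*_{\rm un}}=\frac{\sqrt{v/v_{\rm un}}+\varepsilon_1}{1+\varepsilon_2},\qquad|\varepsilon_1|,|\varepsilon_2|\le(C+4)\frac{z+1/z}{\sigma\sqrt{n_y}}.
\]
Since $\gamma\le2R_W^2$, \eqref{eq:ratio} shows that $v\le v_{\rm un}$. The claim follows with $C'=4(C+4)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:closed}}

\begin{proof}
When $\alpha=1/2$, feasibility forces $G=\bar Q$. So $\Psi(P)=\Delta(P)+f(s)$, where $f(x)=\sup\{-\Delta(Q):\KL(\bar Q\|\bar P)\le x\}$. The divergence equals $\sum_jn_j\KL(Q_j\|P_j)$ and is convex in $Q$. Hence $f$ is concave, nondecreasing and bounded on $[0,\infty)$. It has a supporting line with nonnegative slope at $s>0$, which gives
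\[
f(s)=\inf_{\lambda>0}\lambda^{-1}\Big[s+\sup_{Q\in\cM}\{-\lambda\Delta(Q)-\KL(\bar Q\|\bar P)\}\Big].
\]
Slope zero corresponds to $\lambda\to\infty$. By the chain rule, the expression in braces is
\[
E_Qg_J-\sum_{j=1}^JN_jE_Q\KL\{Q(X_j\in\cdot\mid X_{j-1})\,\|\,P(X_j\in\cdot\mid X_{j-1})\}-n\KL(Q_W\|P_W),
\]
where $Q_W$ and $P_W$ are the distributions of $W$. These conditional distributions and $Q_W$ vary freely in $\cM$. Maximize over them in the order $j=J,\dots,1$, using the equality case of \eqref{eq:dv}. Step $j$ removes the $j$th divergence and replaces $g_j$ by $g_{j-1}$. Averaging $g_0$ over the two arms and maximizing over $Q_W$ gives $\Lambda(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
We use the compact sample spaces and the rounding of Section~\ref{app:main}. For $n=1$, take $\widehat B=-1$. For $n\ge2$, let $\widehat B=\max(B',B'')$, where $B'$ and $B''$ are the bounds below. They are valid at levels $\alpha(1-1/n)$ and $\alpha/n$, so $\widehat B$ is valid.

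\textit{Construction of $B'$.} Set aside $n'=\lceil z\sqrt n\rceil$ complete records as a pilot sample. If $n'=0$ or $n'\ge n_y$, put $B'=-1$. Consider tuples consisting of a number in $[-1,1]$ and continuous $[0,1]$-valued functions of $X_0,\dots,X_{J-1}$. Fix a sequence $(\Delta^k,\mu_0^k,\dots,\mu_{J-1}^k)$ that is dense among them in the supremum norm.

For the participants outside the pilot, define $T_i^k$ by \eqref{eq:score}, using the $k$th tuple in place of $(\Delta(P),\mu_0,\dots,\mu_{J-1})$ and the reduced counts $N_j-n'$. As in Section~\ref{app:expand}, $|T_i^k|\le c'=4/(n_y-n')$ and
\begin{equation}\label{eq:unbiasedk}
E_Q\sum_iT_i^k=\Delta(Q)-\Delta^k\qquad\text{for all }Q\in\cM.
\end{equation}
The quantity $v_k=\sum_iE_P(T_i^k)^2$ is the mean of a known function of $X_J$ with values in $[0,nc'^2]$. Let $\hat v_k$ be the pilot average of that function, and let $\hat k$ minimize $\hat v_k$ over $k\le n'$. Put $z'=z_{\alpha(1-1/n)}>0$ and $\lambda=\min\{z'/\sqrt{\hat v_{\hat k}},\,1/(2c')\}$. Define
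\[
B'=\Delta^{\hat k}+U-\frac{z'^2}{2\lambda}-28c',\qquad U=\lambda^{-1}\sum_i\log(1+\lambda T_i^{\hat k}).
\]
Given the pilot, the terms of $U$ are independent and lie in intervals of length $4c'$. By \eqref{eq:unbiasedk}, $E_Qe^{\lambda U}\le\exp[\lambda\{\Delta(Q)-\Delta^{\hat k}\}]$. Lemma~\ref{lem:tail}(i) shows that $B'$ is valid at the stated level.

\textit{Construction of $B''$.} Round the data with $[\cdot]_{k_n}$. Let $k_n\to\infty$ so slowly that the number $K_n$ of rounded values of $X_J$ satisfies $h_n=(J+1)K_n\log(n+1)=o(n)$. Let $\hat P_j$ be the empirical distribution of the $n_j$ rounded records of type $X_j$. There are at most $e^{h_n}$ possible values of $(\hat P_j)_j$. Under $Q$, each has probability at most $e^{-I(Q)}$, where $I(Q)=\sum_jn_j\KL(\hat P_j\|[Q_j]_{k_n})$. Hence
\begin{equation}\label{eq:types}
\bar Q\{I(Q)>x+h_n\}\le e^{-x}.
\end{equation}
Therefore $B''=\inf\{\Delta(Q):Q\in\cM,\ I(Q)\le\log(n/\alpha)+h_n\}$ is valid at level $\alpha/n$. The infimum of the empty set is taken to be $1$.

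It remains to show that $m(\widehat B,P)\le\{1+o(1)\}m^*(P)$. By passing to subsequences, we may assume that $n_j/n\to\pi_j$, $r/n\to\bar r$ and $s/n\to\bar s$. Then $\pi_J>0$, and $nv$ has a positive limit.

\textit{Case 1: $\bar r=\bar s=0$.} Here $(1+z^2)/n=o(z\sqrt v)$, so Theorem~\ref{thm:main} and Lemma~\ref{lem:expand} give $m^*(P)\sim z\sqrt v$. Also $n'=o(n)$ and $\log(1/\beta)=O(1+z^2)=o(n')$.

Let $v'\sim v$, $T_i$ and $Q^\lambda$ be as in Section~\ref{app:expand}, but for the reduced counts. Applying \eqref{eq:unbiasedk} along the family $Q^\lambda$ gives $\sum_iE_P(T_i^kT_i)=v'$. By the Cauchy--Schwarz inequality, $v_k\ge v'$. Continuous functions are dense in $L^2(P)$, so $\min_{k\le n'}v_k\sim v$.

By Hoeffding's inequality, for each $\varepsilon>0$ the probability that $\max_{k\le n'}n|\hat v_k-v_k|>\varepsilon$ decays exponentially in $n'$, and so is $o(\beta)$. Letting $\varepsilon\to0$ slowly, we find a set of pilot samples of probability $1-o(\beta)$ on which, uniformly,
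\[
v_{\hat k}\sim\hat v_{\hat k}\sim v,\qquad\lambda\sim z'/\sqrt v,\qquad\lambda c'\to0.
\]

Condition on such a pilot sample. By \eqref{eq:log}, $E_PU\ge\Delta(P)-\Delta^{\hat k}-\{1+o(1)\}z'\sqrt v/2$. The $i$th term of $U$ is at most $|T_i^{\hat k}|/(1-\lambda c')$ in absolute value, so $\var_PU\le\{1+o(1)\}v$. Bernstein's bound and Lemma~\ref{lem:tail}(i) give, for any $b>0$,
\[
U\ge E_PU-\{1+o(1)\}b\sqrt v-O\{(1+b^2)/n\}
\]
except with probability $1-\Phi(b)$. Choose $b$ so that $1-\Phi(b)\sim\beta$ and the total failure probability, including that of the pilot, is less than $\beta$. The normal hazard function is bounded below on $[0,\infty)$, so $b=z_\beta+o(1)$ and $z'=z_\alpha+o(1)$. Since $z'^2/(2\lambda)\sim z'\sqrt v/2$, we obtain $m(B',P)\le\{1+o(1)\}z\sqrt v$.

\textit{Case 2: $\bar r+\bar s>0$.} Let $\Psi_\infty$ be the supremum of $\Delta(P)-\Delta(Q)$ over $Q\in\cM$ and distributions $G_j$ with
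\begin{equation}\label{eq:limit}
\sum_{j:\pi_j>0}\pi_j\KL(G_j\|Q_j)\le\bar r,\qquad\sum_{j:\pi_j>0}\pi_j\KL(G_j\|P_j)\le\bar s.
\end{equation}
We have $\log(n/\alpha)=r+o(n)$ and $\log(2/\beta)=s+o(n)$. By \eqref{eq:types}, $I(P)\le s+o(n)$ with probability at least $1-\beta/2$. Take any sequence of data sets in this event, and any sequence of $Q$'s allowed in the definition of $B''$. By lower semicontinuity, every weak limit point of $(Q,(\hat P_j)_j)$ satisfies \eqref{eq:limit}. Compactness then gives $\limsup m(B'',P)\le\Psi_\infty$.

Conversely, suppose $(Q,(G_j)_j)$ satisfies \eqref{eq:limit}. Where $\pi_j=0$, take $G_j$ to be the marginal of $G_J$. All the divergences are then finite. Those from the $Q_j$ vanish if $\bar r=0$, and those from the $P_j$ vanish if $\bar s=0$. Mix $Q$ with $P$, and each $G_j$ with $P_j$, giving weight $\varepsilon>0$ to $P$ and $P_j$. By convexity, each divergence is multiplied by at most $1-\varepsilon$, so the resulting pair is feasible for large $n$. Letting $\varepsilon\to0$ gives $\liminf\Psi(P)\ge\Psi_\infty$.

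Finally, $m^*(P)=\Psi(P)+o(1)$ by Theorem~\ref{thm:main}, and $\Psi(P)$ is bounded away from zero by \eqref{eq:lowerpsi}. Hence $m(B'',P)\le\{1+o(1)\}m^*(P)$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\xi$ be standard normal. For $y\ge0$, put $M(y)=E(e^{-y\xi};\xi>0)=e^{y^2/2}\{1-\Phi(y)\}$. The function $M$ is decreasing, while $yM(y)=(2\pi)^{-1/2}\int_0^\infty e^{-u-u^2/(2y^2)}du$ is increasing. Also $M(1)>1/4$. Therefore, for $k\ge1$,
\begin{equation}\label{eq:mills}
M(ky)\ge M(y)/k,\qquad\tfrac14\min(1,1/y)\le M(y)\le\min(1/2,\,0.4/y).
\end{equation}

Let $Z$ be a sum of independent centered variables, each confined to an interval of length $\delta$, with $\var Z=\omega^2>0$. The absolute third moments of the terms sum to at most $\delta\omega^2$. The Berry--Esseen theorem with the constant of Shevtsova (2010), and its $L^1$ version (Goldstein, 2010), give
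\begin{equation}\label{eq:be}
\sup_x|\Pr(Z\le x)-\Phi(x/\omega)|\le0.56\,\delta/\omega,\qquad\int|\Pr(Z\le x)-\Phi(x/\omega)|\,dx\le\delta.
\end{equation}
Let $K(\theta)=\log Ee^{\theta S}$. Exponential tilting preserves independence and ranges, so the same moment bound gives $|K'''|\le\delta K''$. Hence
\begin{equation}\label{eq:sc}
K''(\theta_1)\le e^{\delta|\theta_1-\theta_2|}K''(\theta_2).
\end{equation}

\begin{proof}[Proof of (i)]
Jensen's inequality gives $x\ge ES$. We may assume that $x$ is below the essential supremum of $S$, since otherwise the probability is zero. Then $K'(\theta)=x$ for some $\theta\ge0$. This $\theta$ maximizes $\theta x-K(\theta)$, so after increasing $b$ we may assume $b^2/2=\theta x-K(\theta)$. Put $\omega^2=K''(\theta)>0$. By \eqref{eq:sc},
\[
b^2/2=\int_0^\theta uK''(u)\,du\le e^{\theta\delta}\theta^2\omega^2/2.
\]
So \eqref{eq:mills} gives $M(b)\ge e^{-\theta\delta/2}M(\theta\omega)$.

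Let $\Pr_\theta$ be the distribution tilted by $e^{\theta S}$, let $Z=S-x$, and let $h=7\delta$. We claim that
\begin{equation}\label{eq:claim}
{\Pr}_\theta(h<Z\le h/2+y)\le\Pr(0<\omega\xi\le y)\qquad\text{for all }y\in[0,\infty].
\end{equation}
The left side is zero for $y\le h/2$, so let $y>h/2$. If $\omega<h/2$, Chebyshev's inequality bounds the left side by $1/4$, while the right side is at least $\Phi(1)-1/2>0.34$. If $\omega\ge h/2$, then \eqref{eq:be} and the monotonicity of the normal density bound the left side by $\Pr(h/2<\omega\xi\le y)+1.12\,\delta/\omega$. By concavity of $\Phi$ on $[0,1]$, we have $\Pr(0<\omega\xi\le h/2)\ge0.34\,h/(2\omega)=1.19\,\delta/\omega$. This proves \eqref{eq:claim}.

Average \eqref{eq:claim} over an exponential variable $y$ with rate $\theta$, taking $y=\infty$ if $\theta=0$. The result is $E_\theta\{e^{-\theta(Z-h/2)};Z>h\}\le M(\theta\omega)$. Therefore
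\[
\Pr(S>x+h)=e^{-b^2/2}E_\theta(e^{-\theta Z};Z>h)\le e^{-b^2/2}e^{-\theta h/2}M(\theta\omega)\le e^{-b^2/2}M(b)=1-\Phi(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Now let $Z=S-ES$ and $\omega^2=\var S$. We first show that
\begin{equation}\label{eq:half}
E(e^{-Z}\phi)\ge e^{-23\delta}M(\omega).
\end{equation}
This is immediate if $\omega=0$, so assume $\omega>0$.

Suppose $\delta\le1/8$, and put $f(x)=\min(1,e^{-x})$. Then $e^{-Z}\phi\ge f(Z)+\phi-1$ and $Ef(\omega\xi)=1/2+M(\omega)$. The function $f$ is $1$-Lipschitz and has total variation $1$. So \eqref{eq:be} and \eqref{eq:mills} give
\[
E(e^{-Z}\phi)\ge M(\omega)-\delta\min(1,1/\omega)\ge(1-4\delta)M(\omega)\ge e^{-6\delta}M(\omega).
\]

Suppose instead $\delta>1/8$. We have $E(e^{-Z}\phi)\ge e^{-4\delta}\{\Pr(Z\le4\delta)-1/2\}$. If $\omega<2\delta$, the term in braces is at least $1/4$ by Chebyshev's inequality. If $\omega\ge2\delta$, then by \eqref{eq:be} and concavity it is at least
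\[
(2\delta/\omega)\{\Phi(2)-1/2\}-0.56\,\delta/\omega\ge0.39\,\delta/\omega\ge0.04/\omega.
\]
In both cases it is at least $M(\omega)/10\ge e^{-19\delta}M(\omega)$. This proves \eqref{eq:half}.

By \eqref{eq:sc} and the hypotheses,
\[
e^{-\delta}\omega^2/2\le\int_0^1(1-u)K''(-u)\,du=\log Ee^{-Z}\le ES\le b^2/2.
\]
So $\omega\le e^{\delta/2}b$, and \eqref{eq:mills} gives $M(\omega)\ge e^{-\delta/2}M(b)$. With \eqref{eq:half},
\[
E(e^{-S}\phi)\ge e^{-ES-24\delta}M(b)>e^{-b^2/2}M(b)=1-\Phi(b).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}\label{app:range}

\begin{proof}
We use the notation of Section~\ref{app:finite}. Put $\tau=t/n_y$, so that $\delta=18\tau\log(1/\eta)$. For $0\le j\le J$, let $u_j=Q_j/P_j$. This sequence is a martingale under $P$, and by Assumption~\ref{as:rand}, $u_0$ depends only on $W$. For $n_j>0$, \eqref{eq:focG} and the definition of $e_j$ give
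\[
e_j=F_j(u_j),\qquad F_j(u)=\max\{\eta,(\nu_ju)^{-1/(1+\rho)}\}.
\]
Each $F_j$ is nonincreasing. Terms with $n_j=0$ are omitted from all sums.

Regard a complete history as a path $x_0,x_1,\dots,x_J$ that starts at $(w,a)$ and ends with outcome $y$. By the martingale property, any $x_j$ can be continued so that $u_j\le u_{j+1}\le\dots\le u_J$. Call such a continuation \textit{ascending}. A \textit{descending} continuation exists for the same reason. For a path, define
\[
V=\sum_jn_jF_j(u_j)-2t(2a-1)y.
\]
The uniform distribution on two paths with the same $w$ and different arms belongs to $\cM$. By \eqref{eq:focQ}, the sum of their two values of $V$ is the same for all such pairs. The two paths can be varied separately, so $V$ depends only on $(w,a)$.

\textit{Step 1: Variation of $e_J$ for fixed $(w,a)$.} Put $u^*=u_0(w)$, and let $\mathcal I$ be the interval with endpoints $0$ and $-2t(2a-1)$. Along a path from $(w,a)$, define
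\[
D_j=\sum_{l\ge j}n_l\{F_l(u_l)-F_l(u^*)\}-2t(2a-1)y.
\]
Then $D_0$ is the same for all these paths. Since $D_{j+1}=D_j-n_j\{F_j(u_j)-F_j(u^*)\}$, the value of $D_{j+1}$ depends on the path only through $x_j$.

We show by induction that $D_j\in\mathcal I$. Evaluating $D_0$ on an ascending path gives $D_0\le\max\mathcal I$, and evaluating it on a descending path gives $D_0\ge\min\mathcal I$. Suppose that $D_j\in\mathcal I$, $j<J$, and $u_j\ge u^*$. Then $D_{j+1}\ge D_j\ge\min\mathcal I$. Evaluating $D_{j+1}$ on an ascending continuation of $x_j$ gives $D_{j+1}\le\max\mathcal I$. The case $u_j\le u^*$ is symmetric.

Thus $D_J\in\mathcal I$. Since $-2t(2a-1)y\in\mathcal I$ and $n_J=n_y$, we obtain
\begin{equation}\label{eq:within}
|e_J-F_J\{u_0(w)\}|\le2\tau.
\end{equation}

\textit{Step 2: Variation across $w$.} Suppose $u_0(w)\ge u_0(w')$. Take ascending paths from $w$ in both arms, and descending paths from $w'$ in both arms. The two pairs have the same total $V$, and their outcome terms differ by at most $4t$. Hence
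\[
2\sum_jn_j\big[F_j\{u_0(w')\}-F_j\{u_0(w)\}\big]\le4t.
\]
Every term is nonnegative, so $0\le F_J\{u_0(w')\}-F_J\{u_0(w)\}\le2\tau$. With \eqref{eq:within}, this gives $\osc e_J\le6\tau$. Because $G_j$ and $Q_j$ are probability distributions and $\eta<1$, we have $\min e_j\le1\le\max e_j$. In particular, $|e_J-1|\le6\tau$.

\textit{Step 3: The case $\tau\le1/12$.} Here $e_J\ge1/2>\eta$. So $e_J=(\nu_Ju_J)^{-1/(1+\rho)}$ and $\osc\log e_J\le12\tau$. Each $u_j$ lies between $\min u_J$ and $\max u_J$, and $\log F_j$ is Lipschitz in $\log u$ with constant $1/(1+\rho)$. Therefore $\osc\log e_j\le12\tau\le\min(1,\delta)$. Since $\max e_j\ge1$, it follows that $e_j\ge\exp(-1)>\eta$. Thus $e_j=G_j/Q_j$ and $\zeta=0$.

\textit{Step 4: The case $\tau>1/12$.} By \eqref{eq:focG}, $G_j/P_j=f(\nu_j,u_j)$, where
\[
f(\nu,u)=\min\{\eta^{-\rho}/\nu,\ \nu^{-1/(1+\rho)}u^{\rho/(1+\rho)}\}.
\]
This function is concave in $u$ and strictly decreasing in $\nu$. Jensen's inequality gives
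\[
E_Pf(\nu_J,u_j)\ge E_Pf(\nu_J,u_J)=1=E_Pf(\nu_j,u_j),
\]
so $\nu_j\ge\nu_J$. Consequently $\eta\le e_j\le F_J(u_j)\le\max e_J\le1+6\tau$, and
\[
\osc\log e_j\le6\tau+\log(1/\eta)\le18\tau\log(1/\eta)=\delta.
\]

It remains to bound $\zeta=\sum_jn_j\sum_x\max\{\eta Q_j(x)-G_j(x),0\}$. If $g<\eta q$, then $d(g,q)\ge q\{1-\eta-\eta\log(1/\eta)\}\ge q/3$, because $\eta\le1/4$. Hence $\zeta\le3\eta r'\le3\eta r\le3/2$. Since $\delta\ge(3/2)\log4>3/2$ in this case, $\zeta\le\delta$.
\end{proof}

\end{document}
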